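\documentclass[a4paper,10pt]{article}
\usepackage[a4paper, total={6.6in, 9.8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of Convergence for Two Timescale Stochastic Approximation with Controlled Markov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Karmakar and Bhatnagar for two time-scale stochastic approximation with controlled Markov noise. The limiting differential inclusions are obtained by differentiating the limits of the shifted iterate paths, and one deterministic lemma does this on both time-scales. The proof needs no tracking lemma, no space of measure-valued functions and no result from the theory of differential inclusions. It also does without the Lipschitz conditions and the Lyapunov function in the original hypotheses.
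\end{abstract}

\section{Introduction}

A stochastic approximation algorithm follows a vector field in small steps, using noisy samples of that field. In the two time-scale version \cite{borkartt}, two such recursions are coupled and the ratio of their step sizes tends to zero. One expects the faster iterate to settle at an equilibrium determined by the slower one, and the slower iterate to move as though that equilibrium had been reached.

In reinforcement learning the samples come from a process whose transitions may depend on the iterates and on a further control. Karmakar and Bhatnagar \cite{kb} justified the above picture for such noise, assuming neither aperiodicity nor uniqueness of the stationary distribution. Their proof extends the single time-scale analysis of Borkar \cite{borkar}. It regards the noise as a measure-valued function of time and compares the iterates, through Gronwall's inequality, with an ordinary differential equation (o.d.e.) driven by that function. It then shows that the solution depends continuously on the function, identifies the limits of the function, and appeals to the theory of Bena\"im, Hofbauer and Sorin \cite{bhs}. These steps are carried out once for each time-scale.

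Here we prove the full theorem by a more direct route. A limit of the shifted iterate paths is Lipschitz, so it is enough to identify its derivative at one given time. Each difference quotient is the average of the drift under a probability measure on a compact space, and hence so is the derivative. Two kinds of test functions show that this last measure is an ergodic occupation measure. The facts needed about chains and attractors take a paragraph each, and we prove them. Only textbook results are quoted: martingale convergence, the Arzel\`a--Ascoli theorem, almost everywhere differentiability of Lipschitz functions, and weak compactness and disintegration of probability measures on compact metric spaces.

The closest related work known to us is that of Yaji and Bhatnagar \cite{yb2}. They allow set-valued drifts, which we do not, and they already observe that continuity can replace the Lipschitz conditions. Their proof uses an auxiliary o.d.e., measure-valued functions, the single time-scale theorem of \cite{yb1} and the limit set theorem of \cite{bhs}. Borkar \cite{borkargen} allows a faster iterate that does not equilibrate, for finite irreducible noise, using a tracking lemma, measure-valued functions and \cite{bhs}. Mahadevan et al.\ \cite{mclz} also prove boundedness of the iterates, for a Markov chain with a unique stationary distribution. The Poisson equation method \cite{bmp} likewise needs more ergodicity than is available here. Crisafulli and Teel \cite{ct} treat two time-scale hybrid inclusions in a framework that takes the averaging of the noise as a hypothesis.

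Several of our ingredients are borrowed. Identifying stationary measures through test functions and martingales is the method of \cite{ks,kurtz,borkar,kb}, and averaging over short time windows is standard \cite{ky}. Our condition on the errors is that of Kushner and Clark \cite{kc}. The faster iterate is included in the occupation measure in \cite{yb2,borkargen}. Arguing at the points of differentiability of a limit path is familiar from fluid limits of queues \cite{dai}. Lemmas \ref{chain} and \ref{attr} are variants of results in \cite{bhs}. Our contribution is the reduction of the analysis on both time-scales to Lemma \ref{avg}.

Section \ref{sec_def} gives the definitions, the assumptions and the theorem, and Section \ref{mres} proves it. Section \ref{disc} compares the assumptions and the argument with those of \cite{kb}. Section \ref{app} recovers the application to off-policy learning, and Section \ref{concl} concludes.

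\section{Background, Problem Definition, and Assumptions}
\label{sec_def}

The dynamical notions below are those of \cite{bhs,kb}. Results of \cite{kb} are numbered as in its arXiv version.

\subsection{\textit{Definition and Notation}}

For a compact metric space $E$, the space $\mathcal{P}(E)$ of Borel probability measures on $E$ is compact and metrizable under weak convergence. The \emph{limit set} of a sequence or a path is the set of its subsequential limits as time tends to $+\infty$. Convergence to a set means that the limit set is contained in it.

Let $F$ be any set-valued map from $\R^m$ to $\R^m$. A \emph{solution} of the differential inclusion
\begin{equation}\label{di}
\dot y(t)\in F(y(t))
\end{equation}
is a locally absolutely continuous $y:\R\to\R^m$ that satisfies (\ref{di}) for almost every $t$. Put
\[
\Phi_t(p)=\{y(t): y \text{ is a solution with } y(0)=p\},\qquad
\omega_\Phi(p)=\bigcap_{t\ge0}\overline{\bigcup_{s\ge t}\Phi_s(p)} .
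\]
A set is \emph{invariant} if each of its points lies on a solution contained in it. An \emph{attractor} is a compact invariant set $A$ having an open neighbourhood $O$ such that
\begin{equation}\label{unif}
\sup\{\dist(q,A): p\in O,\ q\in\Phi_t(p)\}\to0\quad\text{as } t\to\infty .
\end{equation}
Its \emph{basin} is $\{p:\omega_\Phi(p)\subset A\}$, and it is \emph{global} if the basin is $\R^m$. A compact set $L$ is \emph{internally chain transitive} if, for all $p,q\in L$ and $\epsilon,T>0$, there are solutions $y_1,\dots,y_N$ and times $t_1,\dots,t_N>T$ such that $y_i([0,t_i])\subset L$ for all $i$ and
\[
\|y_1(0)-p\|\le\epsilon,\qquad \|y_i(t_i)-y_{i+1}(0)\|\le\epsilon\quad(i<N),\qquad \|y_N(t_N)-q\|\le\epsilon .
\]

Give $C(\R;\R^m)$ the topology of uniform convergence on compact sets. Let $\bar y:\R\to\R^m$ be bounded and uniformly continuous. A \emph{limit trajectory} of $\bar y$ is a limit of shifts $\bar y(s_j+\cdot)$ with $s_j\to\infty$. By the Arzel\`a--Ascoli theorem, every sequence of shifts has a convergent subsequence. Hence the set
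\[
\T=\bigcap_{\sigma\ge0}\overline{\{\bar y(s+\cdot):s\ge\sigma\}}
\]
of limit trajectories is compact, and the limit set of $\bar y$ is $\{y(0):y\in\T\}$. Also $\T$ is invariant under shifts in both directions, so its members take all their values in that limit set.

\begin{lem}\label{chain}
Let $\bar y$ be bounded and uniformly continuous, and suppose that all its limit trajectories solve (\ref{di}). Then its limit set $L$ is invariant and internally chain transitive.
\end{lem}

\begin{proof}
Compactness and invariance follow from the preceding paragraph. Fix $p,q\in L$ and $\epsilon,T>0$. There is $s_0$ such that, for each $s\ge s_0$, some $y^s\in\T$ is within $\epsilon/2$ of $\bar y(s+\cdot)$ on $[0,2T]$. Indeed, a sequence of exceptional times tending to infinity would give shifts with no convergent subsequence.

Choose $\sigma\ge s_0$ and $\sigma'>\sigma+T$ with $\|\bar y(\sigma)-p\|\le\epsilon/2$ and $\|\bar y(\sigma')-q\|\le\epsilon/2$. By repeated halving, obtain a partition $\sigma=\sigma_1<\dots<\sigma_{N+1}=\sigma'$ into intervals of a common length $\tau\in(T,2T]$. The solution $y_i=y^{\sigma_i}$ stays in $L$, and $y_i(0)$ and $y_i(\tau)$ are within $\epsilon/2$ of $\bar y(\sigma_i)$ and $\bar y(\sigma_{i+1})$ respectively. So $y_1,\dots,y_N$, with $t_i=\tau$, is the required chain.
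\end{proof}

\begin{lem}\label{attr}
Let $\T$ be a compact, shift-invariant set of solutions of (\ref{di}), all with values in the basin of an attractor $A$. Then $y(0)\in A$ for every $y\in\T$.
\end{lem}

\begin{proof}
Given $y\in\T$, choose $s_j\to\infty$ with $y(\cdot-s_j)\to v\in\T$. The solution $v$ is bounded because $\T$ is compact and shift-invariant. It therefore has a limit point as $t\to+\infty$, and this point lies in $\omega_\Phi(v(0))\subset A$. So $v(\tau)\in O$ for some $\tau$, and $y(\tau-s_j)\in O$ for large $j$. Since $y(0)\in\Phi_{s_j-\tau}(y(\tau-s_j))$, (\ref{unif}) gives $\dist(y(0),A)=0$.
\end{proof}

\subsection{\textit{Problem Definition}}

Write $x_n=(\theta_n,w_n)\in\R^d\times\R^k$. The recursions are
\begin{align}
\theta_{n+1}&=\theta_n+a(n)\big[h(x_n,Z^{(1)}_n)+M^{(1)}_{n+1}\big],\label{slowrec}\\
w_{n+1}&=w_n+b(n)\big[g(x_n,Z^{(2)}_n)+M^{(2)}_{n+1}\big].\label{fastrec}
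\end{align}
The assumptions are those of \cite{kb}, except that \textbf{(A2)} and \textbf{(A6)} are weaker here. Throughout, $i=1,2$.

\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item The noise $Z^{(i)}_n$ and a control $A^{(i)}_n$ take values in compact metric spaces $S^{(i)}$ and $U^{(i)}$. The conditional law of $Z^{(i)}_{n+1}$ given $\mathcal{G}^{(i)}_n=\sigma(Z^{(i)}_m,A^{(i)}_m,x_m: m\le n)$ is $p^{(i)}(\cdot\,|Z^{(i)}_n,A^{(i)}_n,x_n)$.
\item The maps $h:\R^{d+k}\times S^{(1)}\to\R^d$ and $g:\R^{d+k}\times S^{(2)}\to\R^k$ are continuous.
\item Each $\{M^{(i)}_n\}$ is a martingale difference sequence for $\mathcal{F}_n=\sigma(x_m,M^{(j)}_m,Z^{(j)}_m: m\le n,\ j=1,2)$, and $E[\|M^{(i)}_{n+1}\|^2\,|\,\mathcal{F}_n]\le K(1+\|x_n\|^2)$ for a constant $K$.
\item The step sizes are positive and non-increasing, and
\[
\sum_n a(n)=\sum_n b(n)=\infty,\qquad \sum_n\big(a(n)^2+b(n)^2\big)<\infty,\qquad a(n)/b(n)\to0 .
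\]
\item The kernel $p^{(i)}:S^{(i)}\times U^{(i)}\times\R^{d+k}\to\mathcal{P}(S^{(i)})$ is continuous.
\end{enumerate}

For fixed $x$, an \emph{ergodic occupation measure} is a measure $\eta(dz)\pi(z,d\alpha)$ on $S^{(i)}\times U^{(i)}$, where $\pi$ is a stationary randomized control and $\eta$ is an invariant distribution of the kernel $\int p^{(i)}(\cdot\,|z,\alpha,x)\pi(z,d\alpha)$. Let $D^{(i)}(x)$ be the set of these measures.

Fix a countable dense subset $\mathcal{C}^{(i)}$ of $C(S^{(i)})$. For $f\in\mathcal{C}^{(i)}$ define
\[
\Delta^{(i)}f(x,z,\alpha)=\int f(z')\,p^{(i)}(dz'|z,\alpha,x)-f(z),
\]
which is continuous by \textbf{(A5)}. For $\nu\in\mathcal{P}(S^{(i)}\times U^{(i)})$,
\begin{equation}\label{test}
\nu\in D^{(i)}(x)\iff\int\Delta^{(i)}f(x,z,\alpha)\,\nu(dz,d\alpha)=0\quad\text{for all } f\in\mathcal{C}^{(i)} .
\end{equation}
To see this, disintegrate $\nu$ as $\eta(dz)\pi(z,d\alpha)$. The right side then says that $\eta$ and its image under the above kernel agree on a dense set of continuous functions, that is, that they are equal.

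The averaged drift of the faster recursion is
\[
\hat g(\theta,w)=\Big\{\int g(\theta,w,z)\,\nu(dz,d\alpha):\nu\in D^{(2)}(\theta,w)\Big\}.
\]

\subsection{\textit{Other assumptions and the convergence theorem}}

\begin{enumerate}[label=\textbf{(A\arabic*)}]
\setcounter{enumi}{5}
\item For each $\theta\in\R^d$, the inclusion
\begin{equation}\label{fast}
\dot w(t)\in\hat g(\theta,w(t))
\end{equation}
has a one-point global attractor $\{\lambda(\theta)\}$.
\item $\sup_n\|x_n\|<\infty$ almost surely.
\end{enumerate}

The slower inclusion is
\begin{equation}\label{slow}
\dot\theta(t)\in\hat h(\theta(t)),\qquad
\hat h(\theta)=\Big\{\int h(\theta,\lambda(\theta),z)\,\nu(dz,d\alpha):\nu\in D^{(1)}(\theta,\lambda(\theta))\Big\}.
\end{equation}
Let $\bar\theta$ be the piecewise linear path with value $\theta_n$ at time $\sum_{m<n}a(m)$, and let $A_0=\bigcap_{t\ge0}\overline{\{\bar\theta(s):s\ge t\}}$ be its limit set. The following statements contain Theorem 2.6 and Corollary 1 of \cite{kb}.

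\begin{thm}\label{main}
Assume \textbf{(A1)}--\textbf{(A7)}. Almost surely, $A_0$ is an invariant, internally chain transitive set of (\ref{slow}), and
\[
(\theta_n,w_n)\to\{(\theta,\lambda(\theta)):\theta\in A_0\}.
\]
In fact, the set on the right is exactly the limit set of the iterates.
\end{thm}

\begin{cor}\label{cor}
If in addition (\ref{slow}) has a global attractor $A_1$, then $(\theta_n,w_n)\to\{(\theta,\lambda(\theta)):\theta\in A_1\}$ almost surely.
\end{cor}

The same proof covers local attractors, for which \textbf{(A6)} is replaced as follows.
\begin{enumerate}[label=\textbf{(A\arabic*)$'$}]
\setcounter{enumi}{5}
\item For each $\theta\in\R^d$, (\ref{fast}) has a one-point attractor $\{\lambda(\theta)\}$, with basin $G_\theta$.
\end{enumerate}

\begin{thm}[Local attractors]\label{local}
Assume \textbf{(A1)}--\textbf{(A5)}, \textbf{(A6)$'$} and \textbf{(A7)}. The conclusions of Theorem \ref{main} hold at almost every sample point at which
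\begin{equation}\label{basin}
w\in G_\theta\quad\text{for every limit point $(\theta,w)$ of $\{x_n\}$.}
\end{equation}
\end{thm}

\section{Main Results}
\label{mres}

We begin with a deterministic lemma about a single recursion. Let $c(n)>0$ satisfy $c(n)\to0$ and $\sum_n c(n)=\infty$. Put $t(n)=\sum_{m<n}c(m)$, and for $u\ge0$ let $n(u)$ be the index $n$ with $t(n)\le u<t(n+1)$. For a sequence $\{y_n\}$, let $\bar y$ be the piecewise linear path with $\bar y(t(n))=y_n$, extended by $y_0$ to negative times.

\begin{defn}
A sequence of vectors $\{r_n\}$ is \emph{negligible} for the step sizes $c(n)$ if
\[
\sup_{0\le\ell\le1}\Big\|\int_s^{s+\ell}r_{n(u)}\,du\Big\|\to0\quad\text{as } s\to\infty .
\]
\end{defn}

A sum of two negligible sequences is negligible. A sequence is negligible if $r_n\to0$. It is also negligible if $\sum_n c(n)r_n$ converges, since $s\mapsto\int_0^s r_{n(u)}\,du$ linearly interpolates the partial sums of that series.

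\begin{lem}[Derivative of a limit trajectory]\label{avg}
Let $\{e_n\}$ be a sequence in a compact metric space $E$, and let $Y,H:E\to\R^m$ be continuous. Suppose that $y_n=Y(e_n)$ satisfies
\[
y_{n+1}=y_n+c(n)\,[H(e_n)+r_n]
\]
with $\{r_n\}$ negligible.
\begin{enumerate}[label=(\roman*)]
\item The path $\bar y$ is bounded and uniformly continuous, its limit trajectories are Lipschitz, and $\bar y(u)-y_{n(u)}\to0$ as $u\to\infty$.
\item If a limit trajectory $y$ is differentiable at $t$, there is $\mu\in\mathcal{P}(E)$ such that
\begin{equation}\label{three}
\dot y(t)=\int H\,d\mu,\qquad Y=y(t)\quad\mu\text{-a.e.},\qquad \int\psi\,d\mu=0,
\end{equation}
the last for every $\psi\in C(E)$ for which $\{\psi(e_n)\}$ is negligible.
\end{enumerate}
\end{lem}

\begin{proof}
(i) As $s\to\infty$, uniformly in $0\le\ell\le1$,
\begin{equation}\label{incr}
\bar y(s+\ell)-\bar y(s)=\int_s^{s+\ell}H(e_{n(u)})\,du+o(1).
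\end{equation}
Thus $\|\bar y(s+\ell)-\bar y(s)\|\le C\ell+o(1)$, where $C=\max_E\|H\|$. So the continuous path $\bar y$ is uniformly continuous, and its limit trajectories are $C$-Lipschitz. It is bounded because $Y$ is. The last claim follows from uniform continuity and $c(n)\to0$.

(ii) Let $\bar y(s_j+\cdot)\to y$ with $s_j\to\infty$, and fix $\ell\in(0,1]$. Let $\mu_\ell$ be a subsequential limit, as $j\to\infty$, of the probability measures
\[
\frac1\ell\int_t^{t+\ell}\delta_{e_{n(s_j+u)}}\,du ,
\]
where $\delta_e$ is the unit mass at $e$. Integrate the continuous functions $H$, $\|Y-y(t)\|$ and $\psi$ against these measures and pass to the limit. This gives
\[
\int H\,d\mu_\ell=\frac{y(t+\ell)-y(t)}{\ell},\qquad
\int\|Y-y(t)\|\,d\mu_\ell\le C\ell,\qquad
\int\psi\,d\mu_\ell=0 .
\]
The first relation follows from (\ref{incr}). The second holds because, by (i), $Y(e_{n(s_j+u)})\to y(u)$ uniformly on $[t,t+\ell]$ and $y$ is $C$-Lipschitz. The third follows from the definition of negligibility. Any subsequential limit $\mu$ of $\mu_\ell$ as $\ell\downarrow0$ now satisfies (\ref{three}).
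\end{proof}

The next lemma is the only probabilistic step. It uses the martingale convergence theorem in the following form \cite[Theorem 2.17]{hh}: a series of martingale differences converges almost surely on the event that the sum of their conditional second moments is finite.

\begin{lem}\label{noise}
Let $(i,c)$ be $(1,a)$ or $(2,b)$. Almost surely, the series
\[
\sum_n c(n)M^{(i)}_{n+1}\qquad\text{and}\qquad\sum_n c(n)\,\Delta^{(i)}f(x_n,Z^{(i)}_n,A^{(i)}_n),\quad f\in\mathcal{C}^{(i)},
\]
all converge.
\end{lem}

\begin{proof}
Drop the superscripts. The conditional second moments in the first series sum to at most $K(1+\sup_n\|x_n\|^2)\sum_nc(n)^2$, which is almost surely finite. For the second series, write
\[
\Delta f(x_n,Z_n,A_n)=\Big[\int f(z')\,p(dz'|Z_n,A_n,x_n)-f(Z_{n+1})\Big]+\big[f(Z_{n+1})-f(Z_n)\big].
\]
By \textbf{(A1)}, the first bracket is a bounded martingale difference for $\{\mathcal{G}_n\}$, so its sum with weights $c(n)$ converges almost surely. The second bracket has bounded partial sums and $c(n)\downarrow0$, so its weighted sum converges by Dirichlet's test. Finally, $\mathcal{C}$ is countable.
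\end{proof}

Assumption \textbf{(A6)} is the case $G_\theta=\R^k$ of \textbf{(A6)$'$}, in which (\ref{basin}) is automatic. We therefore work under the hypotheses of Theorem \ref{local}. Fix a sample point at which the iterates are bounded, the series of Lemma \ref{noise} converge, and (\ref{basin}) holds. Let $L$ be the limit set of $\{x_n\}$, let $Q$ be a closed ball containing every $x_n$, and put
\[
E^{(i)}=Q\times S^{(i)}\times U^{(i)},\qquad e^{(i)}_n=(x_n,Z^{(i)}_n,A^{(i)}_n).
\]
A point of $E^{(i)}$ is written $(x,z,\alpha)$, with $x=(\theta,w)$.

\begin{lem}[Faster timescale]\label{fastlem}
Every $(\theta^*,w^*)\in L$ satisfies $w^*=\lambda(\theta^*)$.
\end{lem}

\begin{proof}
By (\ref{slowrec}) and (\ref{fastrec}), the recursion of Lemma \ref{avg} holds for $\{e^{(2)}_n\}$ with $c=b$, $Y=x$, $H=(0,g(x,z))$ and
\[
r_n=\Big(\frac{a(n)}{b(n)}h(x_n,Z^{(1)}_n),\,0\Big)+\Big(\frac{a(n)}{b(n)}M^{(1)}_{n+1},\,M^{(2)}_{n+1}\Big).
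\]
The first term tends to zero, since $h$ is bounded on $Q\times S^{(1)}$. The second has a convergent sum with weights $b(n)$, by Lemma \ref{noise}. So $\{r_n\}$ is negligible and Lemma \ref{avg} applies. By its part (i), the interpolated path has limit set $L$.

Let $x(\cdot)=(\theta(\cdot),w(\cdot))$ be a limit trajectory, differentiable at $t$. By the second relation in (\ref{three}), $\mu=\delta_{x(t)}\otimes\nu$ for some $\nu\in\mathcal{P}(S^{(2)}\times U^{(2)})$. Lemma \ref{noise} allows $\psi=\Delta^{(2)}f$ in the third relation, so $\nu\in D^{(2)}(x(t))$ by (\ref{test}). The first relation then gives
\[
\dot\theta(t)=0,\qquad\dot w(t)\in\hat g(\theta(t),w(t)).
\]
Since $x(\cdot)$ is Lipschitz, $\theta(\cdot)$ is constant and $w(\cdot)$ solves (\ref{fast}) for that constant.

Now consider the limit trajectories with $\theta(\cdot)\equiv\theta^*$. Their second components form a compact, shift-invariant set of solutions of (\ref{fast}) for $\theta^*$. They take values in $G_{\theta^*}$ by (\ref{basin}), and one of them starts at $w^*$. Lemma \ref{attr} gives $w^*=\lambda(\theta^*)$.
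\end{proof}

\begin{lem}[Slower timescale]\label{slowlem}
The path $\bar\theta$ is bounded and uniformly continuous, and has the same limit set as $\{\theta_n\}$. All its limit trajectories solve (\ref{slow}).
\end{lem}

\begin{proof}
Apply Lemma \ref{avg} to $\{e^{(1)}_n\}$ with $c=a$, $Y=\theta$, $H=h(x,z)$ and $r_n=M^{(1)}_{n+1}$, which is negligible by Lemma \ref{noise}. Part (i) gives the first sentence and shows that limit trajectories are Lipschitz.

Let $\theta(\cdot)$ be a limit trajectory, differentiable at $t$. Since $\{x_n\}$ is bounded, $\dist(x_n,L)\to0$, so we may take $\psi=\dist(x,L)$ in (\ref{three}). Hence, $\mu$-almost everywhere, $x$ lies in $L$ and has first component $\theta(t)$. By Lemma \ref{fastlem},
\[
\mu=\delta_{(\theta(t),\lambda(\theta(t)))}\otimes\nu
\]
for some $\nu\in\mathcal{P}(S^{(1)}\times U^{(1)})$. Taking $\psi=\Delta^{(1)}f$, as Lemma \ref{noise} allows, gives $\nu\in D^{(1)}(\theta(t),\lambda(\theta(t)))$ by (\ref{test}). Therefore $\dot\theta(t)=\int H\,d\mu\in\hat h(\theta(t))$.
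\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{local}]
By Lemmas \ref{slowlem} and \ref{chain}, $A_0$ is invariant and internally chain transitive for (\ref{slow}). It is also the limit set of $\{\theta_n\}$, which is the projection of $L$ to $\R^d$ because $\{w_n\}$ is bounded. Lemma \ref{fastlem} now gives $L=\{(\theta,\lambda(\theta)):\theta\in A_0\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Lemma \ref{attr}, applied to the limit trajectories of $\bar\theta$, gives $A_0\subset A_1$.
\end{proof}

\section{Discussion on the assumptions and the proof}
\label{disc}

In \cite{kb}, \textbf{(A2)} also requires $h$ and $g$ to be Lipschitz in $x$, uniformly in $z$. Section 4 of that paper lets the Lipschitz constants depend on $z$, provided that they stay bounded along the noise. Both versions include joint continuity, so Theorem \ref{main} covers both. Assumption \textbf{(A6)} of \cite{kb} also requires $\lambda$ to be Lipschitz and its graph to have a Lyapunov function. We have used neither.

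Theorem \ref{local} contains the local result \cite[Theorem 2.7]{kb}. There (\ref{fast}) is a Lipschitz o.d.e.\ with an asymptotically stable equilibrium $\lambda(\theta)$, and $w_n$ eventually stays in a compact set contained in all the domains of attraction. The latter condition gives (\ref{basin}). For \textbf{(A6)$'$} we need to check (\ref{unif}). Take an open ball $O$ about $\lambda(\theta)$ whose closure is in the domain of attraction. Given $\epsilon>0$, stability provides an open ball $O'$ about $\lambda(\theta)$ from which trajectories stay within $\epsilon$ of $\lambda(\theta)$. Each point of $\overline O$ is carried into $O'$ at some time, and so is a neighbourhood of that point. A finite subcover gives a time after which all trajectories from $\overline O$ stay within $\epsilon$ of $\lambda(\theta)$.

Three features of the argument account for its brevity.
\begin{enumerate}[label=(\roman*)]
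\item The iterates are never compared with the solution of an auxiliary equation. This removes the tracking and continuous dependence results \cite[Lemmas 3.1, 3.3, 3.7, 3.8]{kb}.
\item The inclusion is verified at one time $t$, and $\mu$ need not depend measurably on $t$. This removes the space of measure-valued functions, with its topology and its compactness theorem.
\item The iterate is a coordinate of $E^{(i)}$, so stationarity and equilibration are both conditions of the form $\int\psi\,d\mu=0$ for fixed continuous $\psi$. Such conditions pass to weak limits by definition. This removes the equicontinuity arguments of \cite[Lemmas 3.2, 3.9]{kb}. It also removes the need for convexity or upper semicontinuity of $D^{(i)}$, $\hat g$ and $\hat h$ \cite[Lemmas 2.3--2.5]{kb}.
\end{enumerate}

\section{Application: Off-policy temporal difference learning}
\label{app}

For completeness we recover \cite[Theorem 5.1]{kb}, by essentially the same verification. Consider a finite Markov decision process with discount factor $\gamma$ and square integrable rewards. Let $(X_n,A_n,R_n)$ be its states, actions and rewards under a stationary behaviour policy $\pi_b>0$, and suppose that $\{X_n\}$ is irreducible. For a target policy $\pi$ and features $\phi_n=\phi(X_n)\in\R^d$, put
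\[
\rho_n=\frac{\pi(A_n|X_n)}{\pi_b(A_n|X_n)},\qquad d_n=R_n+\gamma\theta_n^T\phi_{n+1}-\theta_n^T\phi_n .
\]
From a fixed initial point, the TDC algorithm with importance-weighting is
\[
\theta_{n+1}=\theta_n+a(n)\rho_n\big[d_n\phi_n-\gamma\phi_{n+1}\phi_n^Tw_n\big],\qquad
w_{n+1}=w_n+b(n)\big[\rho_nd_n-\phi_n^Tw_n\big]\phi_n .
\]
With expectations taken in the stationary regime, let
\[
\Sigma=E[\phi_0\phi_0^T],\qquad B=E[\rho_0\phi_0(\phi_0-\gamma\phi_1)^T],\qquad \beta=E[\rho_0R_0\phi_0].
\]

\begin{thm}
If $\Sigma$ and $B$ are non-singular and \textbf{(A4)} and \textbf{(A7)} hold, then $\theta_n\to B^{-1}\beta$ almost surely.
\end{thm}

\begin{proof}
Take $Z^{(i)}_n=X_n$ and one-point control spaces. Let $h$ and $g$ be the means of the two update directions for a given iterate and a given value of $X_n$, and let $M^{(i)}_{n+1}$ be the remainders. The update directions are affine in $(\theta_n,w_n)$, and their coefficients have bounded conditional second moments. So \textbf{(A1)}--\textbf{(A3)} and \textbf{(A5)} hold.

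Since $E[\rho_0|X_0]=1$, we have $\gamma E[\rho_0\phi_1\phi_0^T]=\Sigma-B^T$. Hence
\[
\hat g(\theta,w)=\{\beta-B\theta-\Sigma w\},\qquad\lambda(\theta)=\Sigma^{-1}(\beta-B\theta),\qquad\hat h(\theta)=\{B^T\Sigma^{-1}(\beta-B\theta)\}.
\]
The matrices $\Sigma$ and $B^T\Sigma^{-1}B$ are symmetric and positive definite. So $\{\lambda(\theta)\}$ and $\{B^{-1}\beta\}$ are global attractors of these two linear equations, and Corollary \ref{cor} applies.
\end{proof}

\section{Conclusion}
\label{concl}

The two time-scale theorem with controlled Markov noise follows from one observation, used twice: the derivative of a limit trajectory is an average of the drift under a measure that gives zero integral to every negligible test function. The same argument covers local attractors and requires only continuous drifts. As in \cite{kb}, boundedness of the iterates and compactness of the noise spaces remain hypotheses.

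\begin{thebibliography}{99}
\bibitem{bhs} M. Bena\"im, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.} 44(1):328--348, 2005.
\bibitem{bmp} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{borkartt} V. S. Borkar. Stochastic approximation with two time scales. \emph{Systems Control Lett.} 29(5):291--294, 1997.
\bibitem{borkar} V. S. Borkar. Stochastic approximation with `controlled Markov' noise. \emph{Systems Control Lett.} 55(2):139--145, 2006.
\bibitem{borkargen} V. S. Borkar. Stochastic approximation with two time scales: the general case. arXiv:2412.19872, 2024.
\bibitem{ct} M. F. Crisafulli and A. R. Teel. Two-timescale asymptotic simulations of hybrid inclusions with applications to stochastic hybrid optimization. arXiv:2604.03415, 2026.
\bibitem{dai} J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. \emph{Ann. Appl. Probab.} 5(1):49--77, 1995.
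\bibitem{hh} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{kb} P. Karmakar and S. Bhatnagar. Two time-scale stochastic approximation with controlled Markov noise and off-policy temporal-difference learning. \emph{Math. Oper. Res.} 43(1):130--151, 2018. arXiv:1503.09105.
\bibitem{kurtz} T. G. Kurtz. Averaging for martingale problems and stochastic approximation. In \emph{Applied Stochastic Analysis}, Lecture Notes in Control and Information Sciences 177, pp.~186--209. Springer, 1992.
\bibitem{kc} H. J. Kushner and D. S. Clark. \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.
\bibitem{ks} H. J. Kushner and A. Shwartz. An invariant measure approach to the convergence of stochastic approximations with state dependent noise. \emph{SIAM J. Control Optim.} 22(1):13--27, 1984.
\bibitem{ky} H. J. Kushner and G. G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.
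\bibitem{mclz} V. Mahadevan, C. Chen, S. D. Liu and S. Zhang. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172, 2026.
\bibitem{yb1} V. G. Yaji and S. Bhatnagar. Stochastic recursive inclusions with non-additive iterate-dependent Markov noise. \emph{Stochastics} 90(3):330--363, 2018.
\bibitem{yb2} V. G. Yaji and S. Bhatnagar. Stochastic recursive inclusions in two timescales with nonadditive iterate-dependent Markov noise. \emph{Math. Oper. Res.} 45(4):1405--1444, 2020.
\end{thebibliography}

\end{document}
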